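\documentclass[12pt]{article}
\usepackage{times,bm,amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\vc}{\bm}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\rme}{{\rm e}}

\title{\bf A short proof of the stability condition of\\ BMAP/M/$\infty$ queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the infinite-server queue with exponential service
times and a batch Markovian arrival process (BMAP) whose background chain
is finite and irreducible. Yajima, Phung-Duc and Masuyama showed that this
queue is stable exactly when the batch sizes have a finite logarithmic
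moment. We derive their theorem from two elementary inequalities for the
longest service time in a batch, without a Lyapunov function or a
generating function. The same inequalities give the stability condition
for finitely many customer classes with exponential or, more generally,
phase-type service times.
\end{abstract}

\section{Introduction}

Nobody waits in an infinite-server queue, and yet such a queue can be
unstable if customers arrive in batches. Occasional batches may be so
large that the queue length has no stationary distribution.
Cong~\cite{Cong94} determined when this happens in the multiclass
M${}^X$/M/$\infty$ queue. Stability is equivalent to the {\it logarithmic
moment condition}, which requires the logarithm of the batch size to have
a finite mean.

Yajima, Phung-Duc and Masuyama~\cite{YPM16} extended this criterion to the
batch Markovian arrival process (BMAP). For sufficiency, they estimate the
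drift of a logarithmic Lyapunov function and apply Foster's theorem. For
necessity, they derive and integrate a differential equation for the
vector generating function of the stationary distribution. Their
multiclass result needs a third argument, a coupling with two single-class
queues.

Another approach regards a batch as one customer, whose service time is
the longest one in the batch. Liu and Shi~\cite{LiuShi96} studied busy
periods in this way. Toyoizumi~\cite{Toyo20} showed, by Little's formula
and the Borel--Cantelli lemma, that the queue length built from the
infinite past is almost surely finite if the batch arrival rate and the
mean of the longest service time are finite. He proved the converse for
Poisson arrivals, by generating functions. Mehra and
Taylor~\cite{Mehra23} obtained the corresponding criterion for networks
with batch Poisson arrivals, and they noted that the limiting probability
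of an empty system is $\exp(-\lambda\EE[W])$, where $\lambda$ is the batch
arrival rate and $W$ is the time for which a batch is present. Both papers
recover the logarithmic moment condition for Poisson arrivals from the
fact that the mean of the maximum of $k$ exponential variables is of order
$\log k$. We take the reduction to the longest service time, and this
fact, from these works. Their equivalences rest on an explicit formula
that is special to Poisson arrivals.

The purpose of this paper is to prove the whole theorem of \cite{YPM16}
by observing that no such formula is needed for the BMAP. Using a form of
uniformization~\cite{Jens53}, we select the batches of the BMAP from a
single Poisson stream of candidates. The queue is empty whenever all the
candidates, selected or not, would have left, and this gives sufficiency.
The queue cannot return to an empty state before its first batch has
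left, and this gives necessity. Each observation takes a few lines to
turn into an inequality, and neither depends on the service time
distribution. Hence the multiclass theorem of \cite{YPM16} needs no
separate coupling. We also obtain its extension to phase-type service
times, which is anticipated in the last section of \cite{YPM16}. (Batch
arrival infinite-server queues are studied further in Yajima's
thesis~\cite{Yaji20}. We have not compared this extension with its full
text, and we claim no priority for the statement.)

Section~\ref{sec-model} sets up the model, and Section~\ref{sec-stability}
proves the stability condition. Section~\ref{sec-multi} treats several
classes, and Section~\ref{sec-conclusions} concludes.

\section{Model Description}\label{sec-model}

Let $\bbD=\{1,\dots,d\}$ and $\bbZ_+=\{0,1,\dots\}$, and let $\vc{e}$ be
the column vector of ones. A BMAP~\cite{Luca91} is specified by matrices
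$\vc{D}(k)=(D_{i,j}(k))_{i,j\in\bbD}$, $k\in\bbZ_+$. The diagonal entries
of $\vc{D}(0)$ are negative, and all the other entries of these matrices
are nonnegative. The sum $\sum_{k\ge0}\vc{D}(k)$ is the generator of an
irreducible Markov chain $\{J(t)\}$ on $\bbD$, whose states we call
phases. Arrivals do occur, that is,
$\sum_{k\ge1}\vc{D}(k)\vc{e}\neq\vc{0}$.

Every customer starts service on arrival. Service times are exponential
with rate $\mu\in(0,\infty)$, independently of each other and of the BMAP.
If $L(t)$ is the number of customers present at time $t$, then
$\{(L(t),J(t))\}$ is a Markov chain on $\bbZ_+\times\bbD$ with transitions
\begin{align*}
(n,i)&\to(n+k,j) &&\text{at rate } D_{i,j}(k),\qquad (k,j)\neq(0,i),\\
(n,i)&\to(n-1,i) &&\text{at rate } n\mu .
\end{align*}
This chain is irreducible: the BMAP can bring arbitrarily many customers
and end in any phase, after which any number of them can leave. It is
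non-explosive because only finitely many customers arrive in a bounded
time interval.

\begin{rem}\label{rem-MC}
We use two textbook facts about an irreducible non-explosive Markov chain
on a countable set \cite[Theorems~3.5.3 and 3.8.1]{Norr97}. Let $m(x)$ be
the mean time that the chain started in $x$ takes to leave $x$ and come
back.
\begin{itemize}
\item[(a)] Either $m(x)<\infty$ for all $x$, or $m(x)=\infty$ for all $x$.
The first case holds if and only if there is a (necessarily unique)
stationary distribution. The chain is then called {\it ergodic}, and the
queue {\it stable}.
\item[(b)] In the second case, the fraction of $[0,t]$ spent in any given
state tends to zero almost surely as $t\to\infty$.
\end{itemize}
\end{rem}

\section{Stability Condition}\label{sec-stability}

This section proves the following result, which is Theorem~3.1 of
\cite{YPM16}.

\begin{thm}\label{thm-main}
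For the model of Section~\ref{sec-model}, the chain $\{(L(t),J(t))\}$ is
ergodic if and only if
\begin{equation}\label{cond}
\sum_{k=1}^{\infty}\log(k+\rme)\vc{D}(k)\vc{e}\le C\vc{e}
\quad\text{for some } C\in(0,\infty).
\end{equation}
\end{thm}

We generate the queue as follows. Let $\lambda=-\sum_{i\in\bbD}D_{i,i}(0)$,
which is the sum of $D_{i,j}(k)$ over all $(i,j,k)$ with
$(k,j)\neq(0,i)$. {\it Tickets} are issued at the points of a Poisson
process of rate $\lambda$. Independently of everything else, each ticket
receives such a {\it type} $(i,j,k)$ with probability
$D_{i,j}(k)/\lambda$, together with a list of $k$ independent service
times. If the current phase is $i$, the ticket is accepted: the phase
becomes $j$, and $k$ customers enter with the listed service times.
Otherwise the ticket is discarded. In phase $i$, tickets of type $(i,j,k)$
are accepted at rate $D_{i,j}(k)$, so this is the queue of
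Section~\ref{sec-model}.

The {\it lifetime} of a ticket, accepted or not, is the longest service
time on its list (zero if $k=0$). Let $W$ be the lifetime of the first
ticket. By memorylessness, the maximum of $k$ service times has mean
$H_k/\mu$, where $H_k=1+1/2+\dots+1/k$. Thus
\[
\EE[W]=\frac{1}{\lambda\mu}\sum_{k=1}^{\infty}H_k\,
\vc{e}^{\top}\vc{D}(k)\vc{e}.
\]
Since $\log(k+1)\le H_k\le 1+\log k$, we have
\begin{equation}\label{harmonic}
\tfrac12\log(k+\rme)\le H_k\le 2\log(k+\rme),\qquad k\ge1.
\end{equation}
Therefore (\ref{cond}) says precisely that $\EE[W]<\infty$. The next two
subsections show that this is sufficient and necessary for ergodicity.

\subsection{Sufficient Condition}\label{sec-suff}

\begin{lem}\label{lem-suff}
If $L(0)=0$, then $\PP(L(t)=0)\ge\rme^{-\lambda\EE[W]}$ for all $t>0$.
\end{lem}

\begin{proof}
Call a ticket issued in $(0,t]$ {\it alive} if its lifetime exceeds its
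age at time $t$. If no ticket is alive, then $L(t)=0$. Given the number of
tickets issued in $(0,t]$, their ages are independent and uniform on
$(0,t)$, so they are alive independently with probability
$p=t^{-1}\int_0^t\PP(W>u)\,\rmd u\le\EE[W]/t$. Hence
\[
\PP(L(t)=0)\ge\sum_{n=0}^{\infty}\rme^{-\lambda t}
\frac{(\lambda t)^n}{n!}(1-p)^n
=\rme^{-\lambda tp}\ge\rme^{-\lambda\EE[W]}.\qedhere
\]
\end{proof}

If $\EE[W]<\infty$, the lemma shows that the expected fraction of $[0,t]$
spent in the finite set $\{0\}\times\bbD$ is bounded away from zero. By
Remark~\ref{rem-MC}(b) and bounded convergence, the chain is ergodic.

\subsection{Necessary Condition}\label{sec-nec}

\begin{lem}\label{lem-nec}
The mean return times satisfy $\sum_{i\in\bbD}m(0,i)\ge\EE[W]$.
\end{lem}

\begin{proof}
Let $A_i$ be the event that the type of the first ticket begins with $i$,
and start the chain in $(0,i)$. On $A_i$, the first ticket is accepted and
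causes the first jump, after which the system is nonempty for at least $W$
time units. Hence $m(0,i)\ge\EE[W1_{A_i}]$. The tickets do not depend on
the initial state, and the events $A_i$ partition the sample space, so
summing over $i$ gives the claim.
\end{proof}

If the chain is ergodic, the left-hand side is finite by
Remark~\ref{rem-MC}(a), and so $\EE[W]<\infty$. This completes the proof
of Theorem~\ref{thm-main}.

\section{Extension to multiclass case}\label{sec-multi}

Now let $\bbK$ be a finite set of classes. The multiclass BMAP is
specified by $\vc{D}(0)$, with the same signs as before, and nonnegative
matrices $\vc{D}_{\nu}(k)=(D_{\nu,i,j}(k))_{i,j\in\bbD}$, $\nu\in\bbK$,
$k\ge1$. In phase $i$, a batch of $k$ customers of class $\nu$ arrives and
the phase becomes $j$ at rate $D_{\nu,i,j}(k)$. Put
$\vc{D}_{\ast}(k)=\sum_{\nu\in\bbK}\vc{D}_{\nu}(k)$. As in \cite{YPM16},
we assume that $\vc{D}(0)+\sum_{k\ge1}\vc{D}_{\ast}(k)$ is an irreducible
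generator and that $\sum_{k\ge1}\vc{D}_{\nu}(k)\vc{e}\neq\vc{0}$ for every
$\nu$.

Service times are independent of each other and of the arrivals. Those of
class $\nu$ have a phase-type distribution: they are the absorption times
of a Markov chain with finitely many transient states, which we call
{\it stages}. This chain starts in a stage with probability one, and
stages that it never visits are omitted. Let $\vc{L}(t)$ be the vector
that counts the customers in each class and stage.

The Markov chain $\{(\vc{L}(t),J(t))\}$ is non-explosive, because each
customer makes finitely many transitions. It is also irreducible. Indeed,
the system can empty, the arrival process can then bring enough customers
of every class and end in any phase, and each of these customers can go to
a prescribed stage or leave.

\begin{thm}\label{thm-multi}
Under the assumptions of this section, $\{(\vc{L}(t),J(t))\}$ is ergodic
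if and only if
\begin{equation}\label{cond-multi}
\sum_{k=1}^{\infty}\log(k+\rme)\vc{D}_{\ast}(k)\vc{e}\le C\vc{e}
\quad\text{for some } C\in(0,\infty).
\end{equation}
\end{thm}

\begin{rem}
With one stage per class, this is Theorem~4.1 of \cite{YPM16}. For batch
Poisson arrivals, compare \cite[Corollary~4.1.3]{Mehra23}.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm-multi}]
Give each ticket with $k\ge1$ a class as well. It has type $(i,j,k,\nu)$
with probability $D_{\nu,i,j}(k)/\lambda$, and it lists $k$ independent
paths of the class $\nu$ service chain. The system again has exactly $d$
empty states. Sections~\ref{sec-suff} and \ref{sec-nec} therefore apply
word for word, with $\vc{L}$ in place of $L$. So the chain is ergodic if
and only if
\[
\lambda\EE[W]=\sum_{\nu\in\bbK}\sum_{k=1}^{\infty}w_{\nu}(k)\,
\vc{e}^{\top}\vc{D}_{\nu}(k)\vc{e}<\infty,
\]
where $w_{\nu}(k)$ is the mean of the maximum of $k$ class $\nu$ service
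times. It remains to show that $w_{\nu}(k)$ lies between two positive
constant multiples of $\log(k+\rme)$. For exponential service times, this
is (\ref{harmonic}).

In general, let $S$ be a class $\nu$ service time, and let $a$ be the
largest total rate out of a stage. Since $S$ is at least the time spent in
the first stage, $\PP(S>x)\ge\rme^{-ax}$, and so $w_{\nu}(k)\ge H_k/a$. A
phase-type tail decays exponentially, so $c:=\EE[\rme^{bS}]<\infty$ for
some $b>0$. Jensen's inequality, with the maximum bounded by the sum,
gives $\rme^{bw_{\nu}(k)}\le kc$. By (\ref{harmonic}) and $c\ge1$,
\[
\frac{1}{2a}\log(k+\rme)\le w_{\nu}(k)\le\frac{\log k+\log c}{b}
\le\frac{1+\log c}{b}\log(k+\rme).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec-conclusions}

We have reduced the stability condition of the BMAP/M/$\infty$ queue to
the two inequalities
\[
\PP(L(t)=0\mid L(0)=0)\ge\rme^{-\lambda\EE[W]},
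\qquad
\sum_{i\in\bbD}m(0,i)\ge\EE[W].
\]
The logarithm enters only through the mean of the longest service time in
a batch. For this reason the same proof covers finitely many classes with
phase-type service times.

Lemma~\ref{lem-suff} also holds for general service times. If these are
bounded by a constant $s$, it gives $\PP(L(t)=0)\ge\rme^{-\lambda s}$ for
an initially empty system, whatever the batch sizes. The extension to
light-tailed service times conjectured in \cite{YPM16} should therefore be
expected to require a lower bound on the tail for its necessity part.

\end{document}
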